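\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{claim}{Claim}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rmax}{r_{\max}}

\begin{document}

\title{Local Natural Policy Gradient in Markov Potential Games:\\ A Counterexample and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents in a networked Markov potential game can reduce communication by running natural policy gradient on $\kappa$-hop information alone. Shibl and Gupta state that this algorithm converges to an $\epsilon$-equilibrium with $\epsilon=\rmax\gamma^{\kappa+1}/(1-\gamma)$. We show that this statement is false, so it cannot be proved at full strength. In a coordination game on a binary tree, no $\kappa$-hop policy is an $\epsilon$-equilibrium even for $\epsilon=\rmax/(48(1-\gamma))$. We then give a short proof of a corrected theorem. For small step sizes the policies always converge, and the equilibrium error of the limit is at most $1/(1-\gamma)$ times the variation of the advantage function over states that an agent cannot distinguish. A second example shows that this bound is sharp.
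\end{abstract}

\section{Introduction}
Self-interested agents with coupled dynamics or rewards can be coordinated by letting each of them learn its own policy. Markov potential games (MPGs) are well suited to this, since all the agents then climb one function. Fox et al.~\cite{fox} showed that independent natural policy gradient increases the potential, and deduced convergence to a Nash equilibrium when the fixed points of the update are isolated. Their agents observe the global state.

For cooperative networks, Qu, Wierman and Li~\cite{qu} avoided global observation by proving that Q-functions depend exponentially weakly on distant agents. Zhou et al.~\cite{zhou} brought this approach to potential games. In both works a policy uses only the agent's own state. Policies that look further make the decay slower, as quantified by Wang et al.~\cite{wang}. Shibl and Gupta~\cite{sg} let every policy look $\kappa$ hops away, and their main theorem asserts convergence to an equilibrium up to an error that is exponentially small in $\kappa$.

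However, work in distributed computing shows that exact equilibria of graphical potential games can require information from far away~\cite{hirvonen,balliu}. In this paper, we show that the same holds for the approximate mixed equilibria of~\cite{sg}, and hence that the main theorem of~\cite{sg} is false. As in the lower bound of Balliu et al.~\cite{balliu}, the idea is to force the actions layer by layer, until we reach an agent who cannot see what forced them.

We therefore prove a corrected statement, which keeps the convergence assertion and changes the error term. The proof rests on one observation: in the square roots of the action probabilities, the algorithm is gradient ascent on an analytic function, with a diagonal scaling that is bounded above and below. This removes any need for isolated fixed points, for the smoothness estimate in a policy-dependent norm used in~\cite{fox}, or for comparing a truncated run with an exact one. The ingredients are known. The square-root substitution is classical for replicator and mirror descent flows~\cite{akin,ding}, and our use of the \L{}ojasiewicz inequality follows Absil, Mahony and Andrews~\cite{ama}. The sign argument at the limit is adapted from~\cite{fox}, and the error term is modeled on Russo's bound for policy gradient with aggregated states~\cite{russo}.

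Section~\ref{sec:model} sets up the model and the claim of~\cite{sg}. Section~\ref{sec:analysis} states our results and proves the corrected theorem. Section~\ref{sec:examples} contains the counterexamples, and Section~\ref{sec:conclusion} lists what remains open.

\section{Model}\label{sec:model}
\subsection{Markov Potential Game}
We use the model of~\cite{sg}. The agents are the vertices of a finite undirected graph. Let $\N_i^\kappa$ be the set of agents within distance $\kappa$ of $i$, and let $\N_i=\N_i^1$.
\begin{itemize}
\item Agent $i$ has a finite state set $\mathcal S_i$ and a finite action set $\mathcal A_i$. We put $\mathcal S=\prod_i\mathcal S_i$.
\item Its reward is $r_i(s_{\N_i},a_{\N_i})\in[0,\rmax]$.
\item The transitions factor as $P(s'|s,a)=\prod_i P_i(s_i'|s_{\N_i},a_{\N_i})$.
\item The discount factor is $\gamma\in(0,1)$, and the initial state has distribution $\mu$.
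\end{itemize}
A joint policy $\pi$ consists of maps $\pi_i:\mathcal S\to\Delta(\mathcal A_i)$, and the agents randomize independently. We call $\pi$ a \emph{$\kappa$-hop policy} if each $\pi_i$ depends only on $s_{\N_i^\kappa}$. The value function is $V_i^\pi(s)=\E^\pi[\sum_{t\ge0}\gamma^t r_i(s^t,a^t)\mid s^0=s]$. The game is an MPG if there is a function $\Phi$ with
\begin{equation}\label{eq:pot}
\Phi^{(\pi_i',\pi_{-i})}(s)-\Phi^{\pi}(s)=V_i^{(\pi_i',\pi_{-i})}(s)-V_i^{\pi}(s)\qquad\text{for all } i,\ s,\ \pi,\ \pi_i'.
\end{equation}
We write $V_i^\pi(\mu)$ and $\Phi^\pi(\mu)$ for the averages over $s\sim\mu$.

\begin{definition}[Definition 2 in \cite{sg}]\label{def:eq}
A joint policy $\pi$ is an $\epsilon$-equilibrium if $V_i^{(\pi_i',\pi_{-i})}(s)\le V_i^\pi(s)+\epsilon$ for every agent $i$, every policy $\pi_i'$ and every state $s$.
\end{definition}

For $a\in\mathcal A_i$, let $Q_i^\pi(s,a)$ be agent $i$'s expected discounted reward from $s$ when its first action is $a$ and all other actions follow $\pi$. The advantage $A_i^\pi(s,a)=Q_i^\pi(s,a)-V_i^\pi(s)$ has mean zero under $\pi_i(\cdot|s)$, and $|A_i^\pi|\le\rmax/(1-\gamma)$. For $\pi'=(\pi_i',\pi_{-i})$ we have the performance difference identity~\cite{kl}
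\begin{equation}\label{eq:pd}
V_i^{\pi'}(s)-V_i^\pi(s)=\E^{\pi'}\Big[\sum_{t\ge0}\gamma^tA_i^\pi(s^t,a_i^t)\,\Big|\,s^0=s\Big].
\end{equation}
Indeed, $A_i^\pi(s^t,a_i^t)$ is the conditional mean of $r_i(s^t,a^t)+\gamma V_i^\pi(s^{t+1})-V_i^\pi(s^t)$ given $(s^t,a_i^t)$, and the discounted sum telescopes.

\subsection{Independent Natural Policy Gradient Algorithm}
A \emph{cell} $b$ of agent $i$ is a class of global states that agree on $\N_i^\kappa$. Cells of different agents are regarded as distinct. A $\kappa$-hop policy assigns to each cell $b$ a distribution $\pi_b$ on its agent's actions, and the algorithm uses the soft-max form $\pi_b(a)\propto\exp\theta_{b,a}$. Define
\[
d^\pi(s)=\sum_{t\ge0}\gamma^t\Pr\nolimits^\pi_\mu(s^t=s),\qquad
d_b^\pi=\sum_{s\in b}d^\pi(s),\qquad
\hat A_b^\pi(a)=\sum_{s\in b}\frac{d^\pi(s)}{d_b^\pi}A_i^\pi(s,a).
\]
We assume $\mu_{\min}=\min_s\mu(s)>0$, so that $\mu_{\min}\le d_b^\pi\le1/(1-\gamma)$. Otherwise any fully supported distribution can be used in place of $\mu$, because neither~\eqref{eq:pot} nor Definition~\ref{def:eq} involves $\mu$. Note that $\sum_a\pi_b(a)\hat A_b^\pi(a)=0$. With step size $\eta$, the update is
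\begin{equation}\label{eq:npg}
\theta_{b,a}^{k+1}=\theta_{b,a}^k+h\,\hat A_b^{\pi^k}(a),\qquad h=\frac{\eta}{1-\gamma}.
\end{equation}

This is update (12) of~\cite{sg}, which leaves open how the variables other than $(s_{\N_i^\kappa},a_i)$ are averaged out. We use the weights that make it the natural gradient. The gradient of $V_i^\pi(\mu)$ in $\theta_b$ has entries $d_b^\pi\pi_b(a)\hat A_b^\pi(a)$, so it is the image of $\hat A_b^\pi/(1-\gamma)$ under the Fisher block $(1-\gamma)d_b^\pi(\operatorname{diag}\pi_b-\pi_b\pi_b^\top)$. Our first counterexample does not depend on this choice of weights.

The only outside result that we need is the following classical inequality.

\begin{theorem}[\L{}ojasiewicz \cite{loj}; see also \cite{ama}]\label{thm:loj}
If $f$ is real analytic near $p\in\mathbb R^N$, then there are $\alpha\in(0,1)$ and $K>0$ such that $|f(u)-f(p)|^\alpha\le K\|\nabla f(u)\|$ for all $u$ near $p$.
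\end{theorem}

\subsection{Problem Considered}
We ask how much of the following statement can be proved.

\begin{claim}[Theorem 2 in \cite{sg}]
In every such MPG, the $\kappa$-hop algorithm converges to an $\epsilon_\kappa$-equilibrium, where $\epsilon_\kappa=\frac{\rmax}{1-\gamma}\gamma^{\kappa+1}$.
\end{claim}

\section{Proposed Analysis}\label{sec:analysis}
Our first result, proved in Section~\ref{sec:examples}, is that the error term of the Claim is wrong.

\begin{theorem}\label{thm:false}
Let $\gamma\in(0,1)$ and $\kappa\ge1$.
\begin{enumerate}
\item[(a)] There is an MPG on a tree of maximum degree three in which no $\kappa$-hop policy is an $\frac{\rmax}{48(1-\gamma)}$-equilibrium. So if $\gamma^{\kappa+1}\le1/48$, the Claim fails for every step size, every initialization and every way of truncating the advantage.
\item[(b)] Without any restriction on $\gamma^{\kappa+1}$, there is an MPG in which~\eqref{eq:npg} has a fixed point $\theta$ whose policy is not an $\epsilon_\kappa$-equilibrium. This remains true if only $\kappa$-hop deviations are allowed and values are averaged over $\mu$.
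\end{enumerate}
\end{theorem}

Thus no error bound in terms of $\kappa$, $\gamma$ and $\rmax$ alone can tend to zero as $\kappa$ grows. A useful bound has to measure how much the unobserved states matter. Let
\[
\omega(\pi)=\max\big\{|A_i^\pi(s,a)-A_i^\pi(s',a)| \;:\; i \text{ an agent},\ a\in\mathcal A_i,\ s_{\N_i^\kappa}=s'_{\N_i^\kappa}\big\}.
\]

\begin{theorem}[Main result]\label{thm:main}
For every MPG of Section~\ref{sec:model} and every $\kappa\ge0$, there is $\eta_0>0$ such that the following hold for all $\eta\in(0,\eta_0]$ and all initial parameters.
\begin{enumerate}
\item[(i)] The policies $\pi^k$ generated by~\eqref{eq:npg} converge to a $\kappa$-hop policy $\pi^*$.
\item[(ii)] The limit is an $\epsilon$-equilibrium with $\epsilon=\omega(\pi^*)/(1-\gamma)$.
\item[(iii)] If $\pi^*$ is a $\rho$-hop policy, then this $\epsilon$ is at most $\frac{2\rmax}{(1-\gamma)^2}\gamma^{\lfloor\kappa/(\rho+1)\rfloor}$.
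\end{enumerate}
\end{theorem}

In particular, the conclusion of the Claim holds whenever $\omega(\pi^*)\le\rmax\gamma^{\kappa+1}$. If every agent sees the whole network, then $\omega=0$ and the limit is an exact equilibrium.

The idea of the proof is that in suitable coordinates a step of length $\ell$ raises the potential by at least a constant times $\ell$ times the norm of its gradient. For an analytic potential, this forces the path to have finite length. We use two lemmas, the first of which sets up the coordinates.

For a vector $u=(u_{b,a})$ whose blocks $u_b$ are all nonzero, put
\[
\pi(u)_b(a)=u_{b,a}^2/\|u_b\|^2,\qquad f(u)=\Phi^{\pi(u)}(\mu),
\]
where norms are Euclidean. The function $f$ is real analytic. Indeed, $V_i^\pi=(I-\gamma P^\pi)^{-1}r_i^\pi$, where the stochastic matrix $P^\pi$ and the mean reward $r_i^\pi$ are polynomial in $\pi$. Moving from a fixed policy to $\pi$ one agent at a time,~\eqref{eq:pot} writes $\Phi^\pi(\mu)$ as a constant plus a sum of differences of such values.

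Let $M$ be the compact set on which all $\|u_b\|=1$. In the coordinates $u^k=\sqrt{\pi^k}\in M$, the update~\eqref{eq:npg} is the map $u\mapsto u^+$ given by
\begin{equation}\label{eq:sqrt}
v_{b,a}=u_{b,a}\exp\big(h\hat A_b^{\pi(u)}(a)/2\big),\qquad u_b^+=v_b/\|v_b\|.
\end{equation}

\begin{lemma}\label{lem:ascent}
Let $c=(1-\gamma)/8$ and $C=1/(2\mu_{\min})$. There is $h_0>0$ such that for all $h\in(0,h_0]$ and $u\in M$,
\[
f(u^+)-f(u)\ge\tfrac12ch\|\nabla f(u)\|^2,\qquad \|u^+-u\|\le2Ch\|\nabla f(u)\|.
\]
\end{lemma}

\begin{proof}
Write $\pi=\pi(u)$. If $\pi'$ differs from $\pi$ only in one cell $b$ of agent $i$, then~\eqref{eq:pot}, \eqref{eq:pd} and the zero mean of $A_i^\pi$ give
\[
\Phi^{\pi'}(\mu)-\Phi^\pi(\mu)=\sum_{s\in b}d^{\pi'}(s)\sum_{a'}\big(\pi_b'(a')-\pi_b(a')\big)A_i^\pi(s,a').
\]
Now $d^{\pi'}$ is continuous in $\pi'$, and $\partial\pi_b(a')/\partial u_{b,a}=2u_{b,a}(\mathbf 1[a'=a]-\pi_b(a'))$ on $M$. Hence
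\[
\partial f(u)/\partial u_{b,a}=2d_b^\pi u_{b,a}\hat A_b^\pi(a).
\]
Suppose $h\rmax\le1-\gamma$. Then $z=h\hat A_b^\pi(a)/2$ has $|z|\le1/2$, so both $e^z$ and $g(z)=(e^z-1)/z$ lie in $[1/2,2]$, where $g(0)=1$. Comparing with~\eqref{eq:sqrt}, we find
\[
v=u+hD\nabla f(u),\qquad D\text{ diagonal with entries } g(z)/(4d_b^\pi)\in[c,C].
\]
The segment from $u$ to $v$ lies in the compact set on which all block norms are in $[1/2,2]$. Let $L>0$ bound the norm of the Hessian of $f$ on that set. Rescaling a block does not change $f$, so Taylor's theorem gives
\[
f(u^+)=f(v)\ge f(u)+\big(ch-\tfrac12LC^2h^2\big)\|\nabla f(u)\|^2.
\]
The first inequality follows once $h\le c/(LC^2)$. For the second, $u^+$ is the point of $M$ nearest to $v$, so $\|u^+-u\|\le2\|v-u\|$.
\end{proof}

The second lemma is needed only for part (iii). It is the finite propagation argument of~\cite{qu}, with the range of the policy taken into account as in~\cite[Lemma 1]{wang}.

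\begin{lemma}\label{lem:cone}
Let $\pi$ be a $\rho$-hop policy, and let $s,s'$ agree on $\N_i^R$. Then $|V_i^\pi(s)-V_i^\pi(s')|$ and $|Q_i^\pi(s,a)-Q_i^\pi(s',a)|$ are at most $\frac{\rmax}{1-\gamma}\gamma^{\lfloor R/(\rho+1)\rfloor}$.
\end{lemma}

\begin{proof}
Run the game from $s$ and from $s'$, using the same random numbers for each agent's actions and transitions. If the states agree within distance $\ell\ge\rho+1$ of $i$, then the actions agree within distance $\ell-\rho$. So agent $i$'s rewards agree, and the next states agree within distance $\ell-\rho-1$. This also holds if agent $i$'s first action is set to $a$ in both runs. Thus its first $\lfloor R/(\rho+1)\rfloor$ rewards coincide, and each later pair differs by at most $\rmax$.
\end{proof}

Lemma~\ref{lem:cone} also locates the gap in~\cite{sg}. For $\rho=\kappa$ and $R=(\kappa+1)^2$ it gives exactly $\epsilon_\kappa$, and Lemmas 3 and 4 of~\cite{sg} state this bound for the comparable radius $\kappa^2$. But Lemma 8 of~\cite{sg} applies it at the radius $\kappa$ that the agents observe, where the exponent above is $\lfloor\kappa/(\kappa+1)\rfloor=0$.

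\begin{proof}[\textbf{\upshape Proof of Main Result (Theorem~\ref{thm:main})}]
Take $\eta_0=(1-\gamma)h_0$.

(i) By Lemma~\ref{lem:ascent} and compactness, $f(u^k)$ increases to a finite limit $f^*$. Put $e_k=f^*-f(u^k)$. If some $e_k=0$, then the lemma gives $\nabla f(u^k)=0$, and the sequence is constant from then on. So assume that all $e_k>0$.

Every accumulation point of $(u^k)$ lies in the compact set $M\cap\{f=f^*\}$. Cover this set by finitely many neighborhoods from Theorem~\ref{thm:loj}, and take the largest $\alpha$ and $K$. For all large $k$, the point $u^k$ lies in their union and $e_k\le1$, so $e_k^\alpha\le K\|\nabla f(u^k)\|$. Concavity of $x^{1-\alpha}$ and Lemma~\ref{lem:ascent} now give
\[
\frac{e_k^{1-\alpha}-e_{k+1}^{1-\alpha}}{1-\alpha}\ \ge\ \frac{e_k-e_{k+1}}{e_k^{\alpha}}\ \ge\ \frac{ch}{2K}\|\nabla f(u^k)\|\ \ge\ \frac{c}{4CK}\|u^{k+1}-u^k\|.
\]
The left side telescopes, so $\sum_k\|u^{k+1}-u^k\|<\infty$. Hence $u^k$ converges, and so does $\pi^k$.

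(ii) We first show that $\hat A_b^{\pi^*}(a)\le0$ for all $b$ and $a$. Since $\hat A_b^{\pi^*}$ has mean zero under $\pi_b^*$, some action $a'$ has $\pi_b^*(a')>0$ and $\hat A_b^{\pi^*}(a')\le0$. Suppose $\hat A_b^{\pi^*}(a)>0$. By~\eqref{eq:npg} and the continuity of $\hat A_b^\pi$ in $\pi$, the increments of $\log(\pi_b^k(a)/\pi_b^k(a'))$ tend to a positive number. The ratio then tends to infinity, which contradicts $\pi_b^*(a')>0$.

Since $\hat A_b^{\pi^*}(a)$ is an average of $A_i^{\pi^*}(\cdot,a)$ over $b$, every $s\in b$ satisfies
\[
A_i^{\pi^*}(s,a)\le\hat A_b^{\pi^*}(a)+\omega(\pi^*)\le\omega(\pi^*).
\]
By~\eqref{eq:pd}, no deviation gains more than $\omega(\pi^*)/(1-\gamma)$ from any state.

(iii) Apply Lemma~\ref{lem:cone} with $R=\kappa$ to both terms of $A_i^{\pi^*}=Q_i^{\pi^*}-V_i^{\pi^*}$.
\end{proof}

\section{Illustrative Examples}\label{sec:examples}
The two games below prove the two parts of Theorem~\ref{thm:false}. In both, $\mu$ is uniform.

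\subsection{Tree Coordination Problem}
The network is the complete binary tree whose leaves are at distance $\kappa+1$ from the root.

\textit{States and Dynamics.} Each leaf has a state in $\{0,1\}$, and every other agent has a single state. States never change.

\textit{Actions.} Every agent chooses $a_i\in\{0,1\}$.

\textit{Rewards.} An agent earns $1$ for each adjacent agent that chooses the same action. A leaf earns $2$ more if $a_i=s_i$. Thus $\rmax=3$.

A change of $a_i$ changes $r_i$ by the same amount as it changes
\[
\phi(s,a)=\#\{\text{edges }\{j,l\}:a_j=a_l\}+2\,\#\{\text{leaves }j:a_j=s_j\}.
\]
Since the state is constant, $V_i^\pi(s)=\E_{a\sim\pi(s)}r_i(s,a)/(1-\gamma)$. So~\eqref{eq:pot} holds for all policies with $\Phi^\pi(s)=\E_{a\sim\pi(s)}\phi(s,a)/(1-\gamma)$.

\begin{proof}[Proof of Theorem~\ref{thm:false}(a)]
Let $\pi$ be an $\epsilon$-equilibrium with $\epsilon=\frac{\rmax}{48(1-\gamma)}=\frac1{16(1-\gamma)}$. Fix $x\in\{0,1\}$ and consider the state in which every leaf holds $x$. Let $q_i$ be the probability that agent $i$ plays $1-x$ there. Let $\delta_i$ be its expected one-step reward from $x$ minus that from $1-x$. Switching to the constant action $x$ gains $q_i\delta_i/(1-\gamma)$, so
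\[
q_i\delta_i\le1/16.
\]
We show from the leaves upward that $q_i\le1/8$, for which $\delta_i\ge1/2$ suffices. The parent of an agent, if there is one, contributes at least $-1$ to $\delta_i$. So a leaf has $\delta_i\ge2-1$. An agent whose children $j,l$ satisfy $q_j,q_l\le1/8$ has
\[
\delta_i\ge(1-2q_j)+(1-2q_l)-1\ge1/2.
\]
Hence the root plays $0$ with probability at least $7/8$ when all leaves hold $0$, and plays $1$ with probability at least $7/8$ when all leaves hold $1$. No leaf is within $\kappa$ hops of the root, so $\pi$ is not a $\kappa$-hop policy. Every iterate of the algorithm, and every limit of iterates, is a $\kappa$-hop policy.
\end{proof}

For instance, the Claim fails with seven agents, $\kappa=1$ and $\gamma=1/7$. For any fixed $\gamma$, it fails for all large $\kappa$.

\subsection{Hidden Signal Problem}
The network is the path $0,1,\dots,\kappa+1$, with $\kappa\ge1$. Fix an integer $m\ge2$ and $p\in(1/m,1)$.

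\textit{States and Dynamics.} Agent $\kappa+1$ has a constant state $x\in\mathbb Z_m$. Agent $0$ has a state in $\mathbb Z_m$ that evolves by $s_0^{t+1}=a_0^t+a_1^t$. The other agents have a single state.

\textit{Actions.} Agents $0$ and $1$ choose from $\mathbb Z_m$. The other agents have a single action.

\textit{Rewards.} We set $r_0=r_1=\mathbf 1[a_0+a_1=s_0]$, and all other rewards to zero. This is an MPG with $\Phi=V_0$ and $\rmax=1$.

\begin{proof}[Proof of Theorem~\ref{thm:false}(b)]
Agent $1$ observes $x$, and agent $0$ does not. Let agent $0$ play uniformly. Let agent $1$ play $x$ with probability $p$ and each other action with probability $(1-p)/(m-1)$. This is a $\kappa$-hop soft-max policy $\pi$. The sum $a_0+a_1$ is uniform given the state and $a_1$. So $V_0^\pi=V_1^\pi=1/(m(1-\gamma))$ at every state, $d^\pi$ is constant, and
\[
A_0^\pi(s,a)=\pi_1(s_0-a\,|\,s)-1/m,\qquad A_i^\pi=0\quad(i\ne0).
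\]
The average of $A_0^\pi$ over $x$ is zero. Thus $\hat A^\pi=0$, and the algorithm started at $\pi$ stays there.

Suppose agent $0$ deviates to the constant action $0$. At time $t\ge1$ it earns $1$ if $a_1^t=a_1^{t-1}$, which has probability at least $p^2$. From every initial state it therefore gains at least $(\gamma p^2-1/m)/(1-\gamma)$. Since $\gamma>\gamma^{\kappa+1}$, this exceeds $\epsilon_\kappa$ when $m$ is large and $p$ is close to $1$.
\end{proof}

The same game shows that Theorem~\ref{thm:main}(ii) is sharp. Here $\omega(\pi)=p-\frac{1-p}{m-1}$, and the deviation $a_0=s_0-x$ gains exactly
\[
\frac{p-1/m}{1-\gamma}=\Big(1-\frac1m\Big)\frac{\omega(\pi)}{1-\gamma}.
\]
So the bound in (ii) cannot be multiplied by any constant less than one. Moreover, as $m\to\infty$ and $p\to1$, the gain approaches the trivial bound $\rmax/(1-\gamma)$. For $\kappa\ge1$, no smaller bound holds for all games and initializations.

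\section{Conclusion \& Future Work}\label{sec:conclusion}
Natural policy gradient with $\kappa$-hop information and a small step size converges in every networked MPG. The error bound asserted in~\cite{sg} is false, because discounting limits influence that travels through the dynamics but not influence that travels through best responses. Our replacement is sharp, but it depends on the limit policy, and it gives exponential decay only when that policy has range much smaller than $\kappa$.

It would be useful to find conditions on the game alone, such as weak coupling, that make $\omega(\pi^*)$ small. Explicit convergence rates, and advantages estimated from samples, are also left open.

\end{document}
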